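# Explanations Beyond the Data: Sharp Extrapolation Guarantees for Softmax-Routed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Explaining a prediction usually means evaluating the model at inputs unlike the training data. We ask when the data determine these values for SparXnet, a sum of $K$ learned functions of softmax mixtures of the features. We show that the softmax forces extrapolation even when it does not saturate. Values near a connected set determine the network stably on the order hull of that set, and nowhere else. In particular, a tube of radius $r$ around the diagonal of a cube determines the whole cube, which is false for signed weights. At accuracy $\eta$, the worst-case error amplification is $r^{-\Theta(\min\{K,1/\eta\})}$ in every dimension, and the same factor governs the sample complexity. For Gaussian features and $K\ge2$, the test error is bounded by a multiple of the training error exactly when the difference of the covariances is copositive-plus. We also find the optimal transfer exponent for every pair of nondegenerate centered Gaussians.

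## 1 Introduction

A user of a credit model may ask what would happen if an applicant kept the same income but received a different interest rate. Partial dependence plots (Friedman, 2001) and permutation importances aggregate such questions. When the features are correlated, the modified inputs lie far from the data (Hooker et al., 2021). Two networks can then agree on the data and give very different explanations (Anders et al., 2020).

Ledent and Liu (2025) introduced SparXnet as an explainable network with guarantees. Each of its $K$ pathways mixes the features with softmax weights and applies a learned Lipschitz function. Their guarantee concerns prediction on the training distribution. They also observe that the softmax may fail to saturate, in which case the model is no longer additive in the features. This leads to our question: **if two SparXnets nearly agree on the data, where else must they agree, and how closely?**

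For general shallow networks, little can be said. If the data satisfy $|x_1-x_2|\le 2r$, one can add any multiple of $(x_1-x_2-2r)_+$ without being detected. That unit needs weights of both signs, which a softmax cannot produce. A SparXnet can only imitate it through cancellation between pathways, and we determine how effective this cancellation can be.

Our contributions are the following.

- We identify the exact region on which the data determine a SparXnet. Our inequality allows arbitrary pathway functions, needs no separation between routing vectors, and does not depend on the number $d$ of features.
- We find the error amplification up to constants in the exponent, jointly in the width, the accuracy and the thickness of the data. We prove corresponding upper and lower bounds on the sample complexity.
- We classify the centered Gaussian covariate shifts under which errors transfer linearly, and compute the optimal exponent for all the others.

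Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2 Related Works

The closest guarantees are those of Dong and Ma (2023). For additive models and Gaussian features with matching marginals, they bound the ratio of test error to training error by $d/\lambda_{\min}$, where $\lambda_{\min}$ is the least eigenvalue of the training correlation matrix. They also treat discrete features and two fixed blocks of features, and show that general two-layer networks do not extrapolate. Kalavasis et al. (2024) prove transfer inequalities for low-degree polynomials, and Adcock et al. (2026) study holomorphic targets. These results rely on a fixed partition of the features or on analyticity. We need neither: the directions are learned and the functions may be rough. The class we treat contains every additive model on $K$ features and every polynomial of degree below $K$ in two features.

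For sums of ridge functions, removing one summand by a difference or a derivative is a classical route to representation and uniqueness theorems (Diaconis and Shahshahani, 1984; Pinkus, 2015). We use this device to build an interpolation formula whose weights stay bounded when directions collide. The result is an analogue of the inequality of Turán (1953) and Nazarov (1993) for sums of $K$ exponentials, with arbitrary profiles in place of exponentials.

The geometry has a counterpart in wave propagation, where a thin timelike tube determines a double cone (Borchers, 1961). Logarithmic stability is typical of such problems (John, 1960; Laurent and Léautaud, 2019; Filippas and Oksanen, 2025). Our bound for unlimited width is of this type. Its proof combines the spherical kernels of Newman and Shapiro (1964) with the compatibility between ridge functions and polynomial expansions on a disc, which goes back to Logan and Shepp (1975).

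## 3 Methodology

Let $d\ge2$, and let $\Delta$ be the probability simplex in $\mathbb R^d$. We include its boundary, which the softmax reaches upon saturation. After absorbing the bias and output weights, a SparXnet is a function
$$F(x)=\sum_{k=1}^K f_k(\langle w_k,x\rangle),\qquad w_k\in\Delta .$$
We write $\mathcal F_K$ for the class with arbitrary continuous $f_k:\mathbb R\to\mathbb R$, and $\mathcal F_K(\Lambda)$ for the subclass with $\sum_k\operatorname{Lip}(f_k)\le\Lambda$. The class of Ledent and Liu, with $L$-Lipschitz pathways and output weights of $\ell^1$ norm at most $\Gamma$, lies in $\mathcal F_K(\Gamma L)$. A *signed* network is defined in the same way with $\|w_k\|_1\le1$.

The difference of two members of $\mathcal F_K(\Lambda)$ lies in $\mathcal F_{2K}(2\Lambda)$. It therefore suffices to ask where a network that is small on the data must be small. We write $\|F\|_A=\sup_A|F|$ for a set $A$, and $\|F\|_P=(\mathbb E_PF^2)^{1/2}$ for a distribution $P$.

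For a nonempty compact set $A$, let $A_r=A+[-r,r]^d$. The **order hull** of $A$ is
$$\widehat A=\{x:\ a\le x\le b\ \text{ for some } a,b\in\operatorname{conv}A\},$$
where the inequalities are coordinatewise. It is convex. The order hull of the diagonal $D=\{t\mathbf 1:|t|\le1\}$ is the whole cube $[-1,1]^d$, although $D_r$ has at most $(d+1)r^{d-1}$ times the volume of the cube when $r\le1$.

## 4 Theoretical Analysis

Our main result describes where extrapolation occurs and what it costs.

**Theorem 1.** *Let $A\subset[-1,1]^d$ be nonempty, compact and connected, and let $0<r\le1/2$.*

*(a) Every $F\in\mathcal F_K$ satisfies $\|F\|_{\widehat A}\le(6K/r)^{K-1}\|F\|_{A_r}$.*

*(b) If $A$ is convex, every $F\in\mathcal F_K$ satisfies*
$$\|F\|_{\widehat A}\le(14/r)^{K-1}\|F\|_{A_r}.\tag{1}$$
*If moreover $F\in\mathcal F_K(\Lambda)$, then for every integer $m\ge0$,*
$$\|F\|_{\widehat A}\le\frac{\pi\Lambda}{m+2}+(2/r)^{2m}\|F\|_{A_r}.\tag{2}$$

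*(c) If $x\notin\widehat A$, some $F\in\mathcal F_1(1)$ vanishes on a neighborhood of $A$ but not at $x$. For signed networks, this holds for every $x\notin\operatorname{conv}A$.*

Inequality (1) does not involve Lipschitz constants, and (2) does not involve the width. Together they are sharp up to constants in the exponent. Let $\operatorname{Amp}(K,r,\eta)$ be the infimum of the numbers $a>0$ such that
$$F\in\mathcal F_K(1),\quad\|F\|_{D_r}\le\eta/a\quad\Longrightarrow\quad\|F\|_{[-1,1]^d}\le\eta .$$

**Corollary 2.** *For all $d,K\ge2$ and $r,\eta\in(0,1/2]$,*
$$r^{-\frac12\min\{K-1,\ \lfloor1/(2\eta)\rfloor\}}\ \le\ \operatorname{Amp}(K,r,\eta)\ \le\ (14/r)^{\min\{K-1,\ 13/\eta\}}.$$
*Thus $\log\operatorname{Amp}\asymp\min\{K,1/\eta\}\log(1/r)$, with absolute constants.*

We next consider learning from samples. Let $Q$ be an arbitrary distribution of queries on $[-1,1]^d$. Suppose the training features share a dominant common factor:
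$$X=T\mathbf 1+SZ,\qquad T\sim\mathrm{Unif}[-2,2],\quad S\sim\mathrm{Unif}[-r,r],\quad Z\sim Q,\tag{3}$$
with $T,S,Z$ independent. The training and query distributions may have disjoint supports. Put $\mathcal H_K=\{F\in\mathcal F_K(1):|F(0)|\le1\}$.

**Theorem 3.** *Let $K\ge2$, $0<r\le1/2$, $0<\eta\le1/4$ and $k_*=\min\{K,1/\eta\}$. Suppose we observe $N$ i.i.d. pairs $(X,Y)$, with $X$ as in (3), $|Y|\le4$, and $\mathbb E[Y\mid X]=F^*(X)$ for some $F^*\in\mathcal H_K$. There is an absolute constant $C$ such that a least-squares fit $\hat F\in\mathcal H_K$ satisfies $\mathbb E\|\hat F-F^*\|_Q^2\le\eta^2$ whenever*
$$N\ge C\eta^{-8}\,r^{-Ck_*}\log(2d).$$
*Conversely, there is a $Q$ for which no estimator has this guarantee if $N\le\frac12\eta^{-2}r^{-k_*/8}$.*

Finally, let $P=\mathcal N(0,\Sigma)$ and $Q=\mathcal N(0,\Sigma')$ be nondegenerate Gaussians. Choose $M\ge1$ with $M^{-1}\Sigma\preceq\Sigma'\preceq M\Sigma$, and define
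$$\kappa_K=\sup_{F\in\mathcal F_K,\ 0<\|F\|_P<\infty}\frac{\|F\|_Q^2}{\|F\|_P^2},\qquad\gamma=\max_{w\in\Delta}\frac{w^\top\Sigma'w}{w^\top\Sigma w},\qquad\gamma_\pm=\max_{w\ne0}\frac{w^\top\Sigma'w}{w^\top\Sigma w}.$$
A symmetric matrix $\Xi$ is *copositive* if $w^\top\Xi w\ge0$ for all $w\ge0$. It is *copositive-plus* if, in addition, $w\ge0$ and $w^\top\Xi w=0$ imply $\Xi w=0$. The latter class comes from linear complementarity (Cottle and Dantzig, 1968).

**Theorem 4.** *Let $\Xi=\Sigma-\Sigma'$.*

*(a) $\kappa_1<\infty$ if and only if $\Xi$ is copositive.*

*(b) For each $K\ge2$, $\kappa_K<\infty$ if and only if $\Xi$ is copositive-plus.*

*(c) If $\gamma<1$, then*
$$\gamma_\pm^{\,K-1}\le\kappa_K\le\left(\frac{2^{14}M^2}{(1-\gamma)^3}\right)^{K}.$$

*(d) Assume the diagonal entries of $\Sigma$ are at most $1$, and let $\alpha^*=\min\{1,1/\gamma\}$. For $0<\alpha<\alpha^*$ there is $C=C(K,M,\gamma,\alpha)$ such that*
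$$\|F\|_Q\le C\|F\|_P^{\alpha}\qquad\text{for all }F\in\mathcal F_K(1)\text{ with }\|F\|_P\le1 .$$
*No finite constant works for $\alpha>\alpha^*$. For signed networks, the same statements hold with $\gamma_\pm$ in place of $\gamma$.*

These results give two parts of the architecture a new role.

- **The softmax decides where the model extrapolates.** For signed networks, the Gaussian error ratio is finite only if $\Xi\succeq0$, which is the case where $dQ/dP$ is bounded. Nonnegative routing extends this to all copositive-plus matrices.
- **Sparsity decides the cost.** In Theorem 3, the sample size is polynomial in $1/\eta$ for fixed $K$ and $r$. It is exponential in $1/\eta$ for unlimited width, under the same Lipschitz budget.

## 5 Worked Examples

We give exact examples in place of experiments.

### 5.1 A network that hides from the data

The following network supplies the lower bounds in Corollary 2 and Theorem 3.

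**Proposition 5.** *For $n\ge1$, let*
$$G_n(x)=\cos\Big(\frac{\pi n(x_1+x_2)}4\Big)\,\sin^n\Big(\frac{\pi(x_1-x_2)}4\Big).$$
*Then $G_n\in\mathcal F_{n+1}(\pi n/2)$ and $G_n(1,-1,0,\dots,0)=1$. If $|x_1-x_2|\le2r\le1$, then $|G_n(x)|\le r^{n/2}$.*

*Proof.* Expanding the power of the sine gives
$$G_n(x)=2^{-n}\sum_{j=0}^n(-1)^j\binom nj\cos\Big(\frac{\pi n}2\Big[\big(1-\tfrac jn\big)x_1+\tfrac jnx_2-1\Big]\Big),$$
which proves the first claim. The second is immediate. For the third, $\sin^2(\pi r/2)$ is convex on $[0,1/2]$ and equals $r$ at both endpoints, so it is at most $r$. ∎

### 5.2 Permuting positively correlated features

Suppose $\Sigma$ is a correlation matrix with nonnegative entries. Partial dependence and permutation importance for a set $J$ of features evaluate the model under $Q=P_J\otimes P_{J^c}$. Then $\Xi$ has nonnegative entries, so $\gamma\le1$. By Theorem 4(d), two networks in $\mathcal F_K(\Lambda)$ at distance $\varepsilon$ under $P$ are at distance at most $\varepsilon^{1-o(1)}$ under $Q$, as $\varepsilon\to0$. By Jensen's inequality, the same bound holds for their partial dependence functions.

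For two features with correlation $\rho\in(0,1)$, we have $\Xi=\left(\begin{smallmatrix}0&\rho\\ \rho&0\end{smallmatrix}\right)$. This matrix is copositive but not copositive-plus, and $\gamma_\pm=1/(1-\rho)$. At fixed width and Lipschitz budget, the models compare as follows.

| Model | Worst distance under $Q$, given distance $\varepsilon$ under $P$ |
|---|---|
| Saturated softmax (Dong and Ma, 2023) | $O(\varepsilon)$ |
| Unsaturated softmax | $\varepsilon^{1-o(1)}$, but not $O(\varepsilon)$ |
| Signed weights | $\varepsilon^{1-\rho+o(1)}$ |

## 6 Conclusion

Softmax routing constrains a network far from its data, whether or not it selects individual features. The constrained region is the order hull, the amplification from a thin tube is $r^{-\Theta(\min\{K,1/\eta\})}$, and linear transfer between Gaussians is characterized by copositive-plus matrices.

Some gaps remain. The powers of $\eta$ in Theorem 3 do not match. We do not know whether the factor $K^{K-1}$ in Theorem 1(a) is needed, and we prove (2) only for convex sets. Finally, agreement between two fitted networks requires no assumption on the labels, but Theorem 3 assumes that the model is well specified.

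## References

- B. Adcock, S. Brugiapaglia, X. Wang (2026). Into the danger zone: stable extrapolation in high-dimensional function and operator learning. arXiv:2609.36709.
- C. Anders, P. Pasliev, A.-K. Dombrowski, K.-R. Müller, P. Kessel (2020). Fairwashing explanations with off-manifold detergent. *ICML*.
- H.-J. Borchers (1961). Über die Vollständigkeit lorentzinvarianter Felder in einer zeitartigen Röhre. *Nuovo Cimento* 19.
- Y. Chu, M. Raginsky (2023). A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474.
- R. Cottle, G. Dantzig (1968). Complementary pivot theory of mathematical programming. *Linear Algebra Appl.* 1.
- P. Diaconis, M. Shahshahani (1984). On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.* 5.
- K. Dong, T. Ma (2023). First steps toward understanding the extrapolation of nonlinear models to unseen domains. *ICLR*. arXiv:2211.11719.
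- S. Filippas, L. Oksanen (2025). On the blowup of quantitative unique continuation estimates for waves and applications to stability estimates. arXiv:2502.13040.
- J. Friedman (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29.
- G. Hooker, L. Mentch, S. Zhou (2021). Unrestricted permutation forces extrapolation. *Stat. Comput.* 31.
- F. John (1960). Continuous dependence on data for solutions of partial differential equations with a prescribed bound. *Comm. Pure Appl. Math.* 13.
- A. Kalavasis, I. Zadik, M. Zampetakis (2024). Transfer learning beyond bounded density ratios. arXiv:2403.11963.
- C. Laurent, M. Léautaud (2019). Quantitative unique continuation for operators with partially analytic coefficients. *J. Eur. Math. Soc.* 21.
- A. Ledent, P. Liu (2025). Explainable neural networks with guarantees: a sparse estimation approach. arXiv:2501.02010.
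- B. Logan, L. Shepp (1975). Optimal reconstruction of a function from its projections. *Duke Math. J.* 42.
- F. Nazarov (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5.
- D. Newman, H. Shapiro (1964). Jackson's theorem in higher dimensions. In *On Approximation Theory*. Birkhäuser.
- A. Pinkus (2015). *Ridge Functions*. Cambridge University Press.
- P. Turán (1953). *Eine neue Methode in der Analysis und deren Anwendungen*. Akadémiai Kiadó.

## Appendix A: Missing proofs

### A.1 Proof of the main theorem

We begin with a dual description of the order hull.

**Lemma 6.** *For compact $A$, we have $x\in\widehat A$ if and only if*
$$\min_{a\in A}\langle w,a\rangle\le\langle w,x\rangle\le\max_{a\in A}\langle w,a\rangle\qquad\text{for every }w\in\Delta.$$

*Proof.* Necessity is immediate. Suppose $x\notin\widehat A$. Then $x$ misses one of the closed convex sets $\operatorname{conv}A-\mathbb R_+^d$ and $\operatorname{conv}A+\mathbb R_+^d$. In the first case, separation gives $w$ with $\langle w,x\rangle$ larger than the supremum of $\langle w,\cdot\rangle$ on that set. The supremum is finite, so $w\ge0$, and we can normalize $w$ to lie in $\Delta$. The second case is symmetric. ∎

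The next lemma is the interpolation formula behind all our bounds for fixed width.

**Lemma 7.** *Let $A\subset B\subset\mathbb R^p$ with $B$ convex. Let $v_1,\dots,v_K$ be vectors such that each $\langle v_k,\cdot\rangle$ has the same range on $A$ as on $B$. For $x\in B$ and $0<h\le1/4$, there are finitely many nodes $y_i\in A+h(B-B)$ and numbers $c_i$ such that*
$$F(x)=\sum_ic_iF(y_i)\qquad\text{for every }F=\sum_{k=1}^Kf_k(\langle v_k,\cdot\rangle).$$
*They do not depend on the functions $f_k$, and $\sum_i|c_i|\le(3K/h)^{K-1}$. If $A$ is convex, one can take $\sum_i|c_i|\le(7/h)^{K-1}$.*

*Proof.* For $K=1$, use a single node $y\in A$ with $\langle v_1,y\rangle=\langle v_1,x\rangle$. Otherwise put $n=K-1$ and $m=\lceil n/h\rceil$, so that $n\le m\le5n/(4h)$.

Call an identity of the stated form a *$k$-rule* if it holds for all sums in the directions $v_1,\dots,v_k$ and its nodes lie in $A+\frac{k-1}m(B-B)$. Its *weight* is $\sum|c_i|$. Every point of $B$ has a 1-rule of weight 1. Since $B-B$ is convex and contains $0$, the nodes of a $K$-rule lie in $A+h(B-B)$.

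Suppose $x=y+j\zeta$, where $y\in A$, $\zeta\in\frac1m(B-B)$ and $\langle v_k,\zeta\rangle=0$. If $F$ uses the first $k$ directions, then $F_\zeta=F(\cdot+\zeta)-F$ uses only the first $k-1$, and
$$F(x)=F(y)+\sum_{l=0}^{j-1}F_\zeta(y+l\zeta).\tag{4}$$
Applying $(k-1)$-rules to $F_\zeta$ at the points $y+l\zeta$ gives a $k$-rule at $x$. Its weight is at most one plus twice the sum of their weights.

*General $A$.* Choose $y\in A$ with $\langle v_k,y\rangle=\langle v_k,x\rangle$, and take $j=m$ and $\zeta=(x-y)/m$. The points $y+l\zeta$ lie in $B$. By induction, every point of $B$ has a $k$-rule of weight at most $(2m+1)^{k-1}$. Finally, $2m+1\le3K/h$.

*Convex $A$.* Put $B_j=(1-\frac jm)A+\frac jmB\subset B$ for $0\le j\le m$. We claim that every point of $B_j$ has a $k$-rule of weight at most
$$V(k,j)=\sum_{i=0}^{k-1}2^i\binom ji .$$
This holds for $k=1$. For $k\ge2$, write $x=(1-\frac jm)a+\frac jmb$ with $a\in A$ and $b\in B$. Choose $a'\in A$ with $\langle v_k,a'\rangle=\langle v_k,b\rangle$, and set
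$$y=\big(1-\tfrac jm\big)a+\tfrac jma'\in A,\qquad\zeta=\frac{b-a'}m .$$
Then $x=y+j\zeta$, and
$$y+l\zeta=\big(1-\tfrac jm\big)a+\tfrac{j-l}ma'+\tfrac lmb\in B_l.$$
Thus (4) gives weight at most $1+2\sum_{l<j}V(k-1,l)$. This equals $V(k,j)$, because $\sum_{l<j}\binom li=\binom j{i+1}$, and the claim follows. Finally, $B_m=B$ and
$$V(K,m)\le2^n(em/n)^n\le(7/h)^n.\qquad∎$$

For unlimited width, we use a planar estimate. Let $\mathcal E$ be the ellipse $t^2/(1-r^2)+s^2/r^2\le1$, and let $\mu$ be the uniform distribution on it.

**Lemma 8.** *Let $u(t,s)=\sum_kg_k(\alpha_kt+\beta_ks)$, where $|\beta_k|\le\alpha_k\le1$ and $\sum_k\operatorname{Lip}(g_k)\le\Lambda$. For every integer $m\ge0$,*
$$|u(0,1)|\le\frac{\pi\Lambda}{m+2}+(2/r)^{2m}\min\big\{\|u\|_{\mathcal E},\ (m+1)^{3/2}\|u\|_\mu\big\}.$$

*Proof.* Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^4$. The map $\Pi\xi=(\sqrt{1-r^2}\,\xi_1,\ r\xi_2)$ sends the sphere onto $\mathcal E$ and $\sigma$ to $\mu$.

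A coordinate of $\xi$ has the semicircle law. Its orthonormal polynomials are the Chebyshev polynomials $U_i$, which satisfy $2tU_i=U_{i+1}+U_{i-1}$ and $|U_i|\le i+1$ on $[-1,1]$. Let $q=\sum_{i=0}^ma_iU_i$, where $a$ is the unit vector with $a_i\propto\sin\frac{(i+1)\pi}{m+2}$. Under the semicircle law,
$$\mathbb Eq(t)^2=1,\qquad\mathbb E\,tq(t)^2=\sum_{i<m}a_ia_{i+1}=\cos\frac\pi{m+2}.$$
Also $q^2\le(m+1)^3$ on $[-1,1]$. Define the averaging operator
$$\mathcal J\phi(\xi)=\int q(\langle\xi,\xi'\rangle)^2\phi(\xi')\,d\sigma(\xi').$$
By Cauchy–Schwarz,
$$\int q(\langle\xi,\xi'\rangle)^2|\xi-\xi'|\,d\sigma(\xi')\le\sqrt{2-2\cos\tfrac\pi{m+2}}\le\frac\pi{m+2},\tag{5}$$
$$|\mathcal J\phi|\le\min\big\{\sup|\phi|,\ (m+1)^{3/2}\|\phi\|_\sigma\big\}.\tag{6}$$

The $k$th summand of $u\circ\Pi$ is $g_k(\langle v_k,\xi\rangle)$, where $v_k=(\alpha_k\sqrt{1-r^2},\ \beta_kr,\ 0,\ 0)$. The hypothesis gives
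$$|\beta_k|\le|v_k|\le1.\tag{7}$$
By the Funk–Hecke formula, $\mathcal J$ maps this summand to $p_k(\langle v_k,\xi\rangle)$ for a polynomial $p_k$ of degree at most $2m$. By (5), $|p_k-g_k|\le\pi\operatorname{Lip}(g_k)/(m+2)$ on $[-|v_k|,|v_k|]$. By (7), this interval contains $\beta_k$. Hence $p(t,s)=\sum_kp_k(\alpha_kt+\beta_ks)$ satisfies
$$|p(0,1)-u(0,1)|\le\frac{\pi\Lambda}{m+2},$$
even though $(0,1)$ lies outside $\mathcal E$.

On the other hand, $p\circ\Pi=\mathcal J(u\circ\Pi)$, so (6) bounds $\|p\|_{\mathcal E}$ by the minimum in the statement. The ellipse contains $\{0\}\times[-r,r]$. Chebyshev's growth bound therefore gives $|p(0,1)|\le(2/r)^{2m}\|p\|_{\mathcal E}$. ∎

*Proof of Theorem 1.* Since $A$ is connected, the range of $\langle w,\cdot\rangle$ on $A$ is an interval. For $w\in\Delta$, it equals the range on $\widehat A$, by Lemma 6. Apply Lemma 7 with $B=\widehat A\subset[-1,1]^d$ and $h=r/2$. The nodes lie in $A_r$, which proves (a) and (1).

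For (2), let $a\le x\le b$ with $a,b\in A$. Put $c=(a+b)/2$, $v=(b-a)/2$ and $z=x-c$, so that $|z_j|\le v_j\le1$ for every $j$. Nonnegativity of $w_k$ gives
$$|\langle w_k,z\rangle|\le\langle w_k,v\rangle\le1.$$
Thus Lemma 8 applies to $u(t,s)=F(c+tv+sz)$. We have $u(0,1)=F(x)$, and $c+tv+sz\in A_r$ for $(t,s)\in\mathcal E$. This proves (2).

For (c), Lemma 6 gives $w\in\Delta$, a sign $\iota$ and a number $t$ with $\max_{a\in A}\iota\langle w,a\rangle<t<\iota\langle w,x\rangle$. Take $F=(\iota\langle w,\cdot\rangle-t)_+$. In the signed case, use any hyperplane that strictly separates $x$ from $\operatorname{conv}A$. ∎

*Proof of Corollary 2.* Inequality (1) gives $\operatorname{Amp}\le(14/r)^{K-1}$. Inequality (2) with $m=\lceil2\pi/\eta\rceil-2$ gives $\operatorname{Amp}\le2(2/r)^{2m}\le(2/r)^{13/\eta}$.

For the lower bound, let $n=\min\{K-1,\lfloor1/(2\eta)\rfloor\}$. By Proposition 5, $\eta'G_n\in\mathcal F_K(1)$ for $\eta<\eta'\le4\eta/\pi$. This network exceeds $\eta$ at a point of the cube and is bounded by $\eta'r^{n/2}$ on $D_r$. Let $\eta'\downarrow\eta$. ∎

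### A.2 Proof of Theorem 3

Here $C$ denotes absolute constants. Let $P$ be the law of $X$, and put $H=\hat F-F^*\in\mathcal F_{2K}(2)$.

*Error on the training distribution.* This step is standard. We have $\|X\|_\infty\le3$, so $|F(X)|\le4$ for $F\in\mathcal H_K$. The excess square loss is $\|H\|_P^2$. Symmetrization and contraction bound its expectation by a constant times the Rademacher complexity of $\mathcal H_K$.

Each $F-F(0)$ is a convex combination of functions $g(\langle w,\cdot\rangle)$, with $g$ 1-Lipschitz and $g(0)=0$. By Massart's lemma, the class $\{\langle w,\cdot\rangle:w\in\Delta\}$ has complexity at most $3\sqrt{2\log(d)/N}$. Proposition 10 below now gives
$$\mathbb E\|H\|_P^2\le C\sqrt{\log(2d)/N}.\tag{8}$$

*Transfer to $Q$.* Fix $z\in[-1,1]^d$ and put $u_z(t,s)=H(t\mathbf 1+sz)$. This is a sum of ridge functions with directions $(1,\beta_k)$, where $|\beta_k|\le1$, and $u_z(0,1)=H(z)$. Let $\varepsilon(z)^2$ be the mean of $u_z^2$ over $R=[-2,2]\times[-r,r]$. Then $\mathbb E_Q\varepsilon(Z)^2=\|H\|_P^2$.

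Suppose first that $K\ge1/\eta$. The ellipse $\mathcal E$ occupies a fraction $\pi\sqrt{1-r^2}/8\ge1/3$ of $R$, so $\|u_z\|_\mu\le\sqrt3\,\varepsilon(z)$. Lemma 8 with $m=\lceil4\pi/\eta\rceil$ yields
$$\|H\|_Q\le\eta/2+r^{-C/\eta}\|H\|_P.\tag{9}$$

Suppose next that $K<1/\eta$. Apply Lemma 7 with $A=[-1,1]\times\{0\}$, $B=\operatorname{conv}(A\cup\{(0,1)\})$ and $h=r/2$. The nodes lie in $R$, so
$$|H(z)|\le(14/r)^{2K}b,\qquad\text{where } b=\|u_z\|_R\le8.$$
In the $\ell^1$ metric, $u_z$ is 2-Lipschitz and $R$ has diameter at most 5. Shrink $R$ by the factor $b/20$ toward a maximizer of $|u_z|$. On the resulting rectangle $|u_z|\ge b/2$, so $\varepsilon(z)^2\ge b^4/1600$. Therefore
$$\|H\|_Q^2\le40\,(14/r)^{4K}\|H\|_P.\tag{10}$$
Combining (8) with (9) or (10), and using Jensen's inequality in the latter case, proves the upper bound.

*Lower bound.* Let $Q$ be the point mass at $(1,-1,0,\dots,0)$, and let $n=\min\{K-1,\lfloor1/(4\eta)\rfloor\}\ge k_*/8$. By Proposition 5, the two targets $\pm2\eta G_n$ belong to $\mathcal H_K$. They equal $\pm2\eta$ at the query and are bounded by $2\eta r^{n/2}$ on the support of $P$.

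Take $Y\in\{-4,4\}$ with the prescribed conditional mean. Given $X$, the Kullback–Leibler divergence between the two label laws is $\nu\log\frac{1+\nu}{1-\nu}$ for some $0\le\nu\le\eta r^{n/2}/2$. This is at most $3\nu^2\le\eta^2r^n$. If $N\le\frac12\eta^{-2}r^{-n}$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/2$.

For every real $\theta$, we have $(\theta-2\eta)^2+(\theta+2\eta)^2\ge8\eta^2$. Integrating against the minimum of the two sample laws shows that the average of the two risks of any estimator is at least $2\eta^2$. ∎

### A.3 Proof of Theorem 4

**Lemma 9.** *Let $P=\mathcal N(0,I_p)$ and $Q=\mathcal N(0,\Omega)$, with $M^{-1}I\preceq\Omega\preceq MI$. Let $0<\delta<1$, and suppose $v_k^\top\Omega v_k\le(1-\delta)|v_k|^2$ for $k\le K$. Then every $F=\sum_kf_k(\langle v_k,\cdot\rangle)$ with continuous $f_k$ satisfies*
$$\|F\|_Q^2\le(2^{14}M^2/\delta^3)^K\|F\|_P^2.$$

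*Proof.* Projecting onto the span of the $v_k$ preserves the hypotheses, so we may assume $p\le K$. Put $\tau=\delta/(4M)$ and $\beta=1-\delta/4=1-\tau M$.

Fix $\xi\in\mathbb R^p$ and let $x=\sqrt{1-\tau}\,\Omega^{1/2}\xi$. Then
$$|x|\le\sqrt M\,|\xi|,\qquad|\langle v_k,x\rangle|\le\sqrt{1-\delta}\,|\xi|\,|v_k| .$$
Lemma 7 therefore applies with $A$ the centered ball of radius $\sqrt{1-\delta}\,|\xi|$, with $B=\operatorname{conv}(A\cup\{x\})$, and with $h=\delta/(8\sqrt M)$. It gives nodes and coefficients satisfying
$$|y_i|\le(1-\delta/2+\delta/4)|\xi|=\beta|\xi|,\qquad\sum_i|c_i|\le V:=(56\sqrt M/\delta)^{K-1}.$$
The same formula holds for every translate of $F$. For $W\sim\mathcal N(0,\tau\Omega)$, Minkowski's inequality thus gives
$$\mathbb EF(x+W)^2\le V^2\max_i\mathbb EF(y_i+W)^2.$$
At a point $z$, the density of $\mathcal N(y,\tau\Omega)$ relative to $P$ is at most
$$(M/\tau)^{p/2}\exp\Big(\frac{|z|^2}2-\frac{|z-y|^2}{2\tau M}\Big)\le(M/\tau)^{p/2}\exp\Big(\frac{|y|^2}{2\beta}\Big).$$
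Consequently,
$$\mathbb EF(x+W)^2\le V^2(M/\tau)^{p/2}e^{\beta|\xi|^2/2}\|F\|_P^2.$$
Now let $\xi$ be standard Gaussian and independent of $W$. Then $x+W\sim Q$ and $\mathbb Ee^{\beta|\xi|^2/2}=(4/\delta)^{p/2}$. The resulting constant is $V^2(4M/\delta)^p\le(2^{14}M^2/\delta^3)^K$. ∎

We apply the lemma after whitening, which replaces $\Sigma'$ by $\Omega=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ and $w_k$ by $v_k=\Sigma^{1/2}w_k$.

*Part (a).* Fix $w$. The supremum of the error ratio over the pathway function is the supremum of the density ratio of $\mathcal N(0,w^\top\Sigma'w)$ to $\mathcal N(0,w^\top\Sigma w)$. It is at most $\sqrt M$ if $w^\top\Xi w\ge0$, and infinite otherwise.

*Part (b), sufficiency.* Let $\Xi$ be copositive-plus and nonzero, the zero case being trivial. Let $L$ be the range of $I-\Omega=\Sigma^{-1/2}\Xi\Sigma^{-1/2}$, with orthogonal projection $\Pi_L$. Both whitened Gaussians are product measures on $L\oplus L^\perp$, and their factors on $L^\perp$ agree.

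The cone $\mathcal C=\Pi_L\Sigma^{1/2}\mathbb R_+^d$ is finitely generated, hence closed. For $v=\Pi_L\Sigma^{1/2}w$ with $w\ge0$, we have
$$v^\top(I-\Omega)v=w^\top\Xi w\ge0.$$
Equality implies $\Xi w=0$, hence $\Sigma^{1/2}w\in L^\perp$ and $v=0$. By compactness, there is $\delta\in(0,1)$ with $v^\top\Omega v\le(1-\delta)|v|^2$ on $\mathcal C$.

For each fixed component in $L^\perp$, the network is a sum of $K$ ridge functions on $L$ with directions in $\mathcal C$. Apply Lemma 9 on $L$ and integrate over $L^\perp$.

*Part (b), necessity.* Suppose $\kappa_K<\infty$, so that $\kappa_2<\infty$. By (a), $\Xi$ is copositive. Let $w\in\Delta$ satisfy $w^\top\Xi w=0$, and fix a coordinate $j$. The variable $U=\langle w,x\rangle$ has the same law under $P$ and $Q$. Moreover,
$$\mathbb E_P[x_j\mid U]=aU,\qquad\mathbb E_Q[x_j\mid U]=a'U,\qquad a-a'=\frac{(\Xi w)_j}{w^\top\Sigma w}.$$
For $t>0$, let $\phi\not\equiv0$ be smooth and supported in $[t,t+1]$, and let $\Phi'=\phi$. For $0<h<1$, the function
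$$F_h(x)=\frac{\Phi((1-h)U+hx_j)-\Phi(U)}h+(1-a)U\phi(U)$$
is a Lipschitz member of $\mathcal F_2$. By dominated convergence, it tends to $G=(x_j-aU)\phi(U)$ in both $L^2(P)$ and $L^2(Q)$ as $h\to0$. Conditioning on $U$ gives
$$\|G\|_P^2\le\Sigma_{jj}\,\mathbb E\phi(U)^2,\qquad\|G\|_Q^2\ge(a-a')^2t^2\,\mathbb E\phi(U)^2.$$
Thus $(a-a')^2t^2\le\kappa_2\Sigma_{jj}$ for every $t>0$, which forces $(\Xi w)_j=0$.

*Part (c).* The upper bound is Lemma 9 with $\delta=1-\gamma$.

For the lower bound, let $v$ attain $\gamma_\pm$, with $v^\top\Sigma v=1$. Splitting $v$ into positive and negative parts shows that it lies in the span of two distinct vectors $w,w'\in\Delta$. Choose distinct points $w_1,\dots,w_K$ on the segment between them. By Vandermonde's determinant, for each $j<K$ the powers $\langle w_k,x\rangle^j$ span the homogeneous polynomials of degree $j$ in $\langle w,x\rangle$ and $\langle w',x\rangle$.

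Hence $\mathcal F_K$ contains $\mathrm{He}_{K-1}(\langle v,x\rangle)$, where $\mathrm{He}_n$ is the monic Hermite polynomial. Its squared norm under $P$ is $(K-1)!$. Under $Q$ it is at least $(K-1)!\,\gamma_\pm^{K-1}$, the least squared norm of a monic polynomial of that degree under $\mathcal N(0,\gamma_\pm)$.

*Part (d).* Put $\lambda=(\alpha+\alpha^*)/2$, and define $\lambda'>0$ by $\alpha/\lambda+(1-\alpha)/\lambda'=1$. Write $Q_s=\mathcal N(0,s\Sigma')$. The network depends on $p\le K$ linearly independent linear forms. Their joint densities $q_s$ under $Q_s$ satisfy
$$q_1=c\,q_\lambda^\alpha\,q_{\lambda'}^{1-\alpha},\qquad c=\big(\lambda^\alpha(\lambda')^{1-\alpha}\big)^{p/2}.$$
Hölder's inequality gives
$$\|F\|_Q\le\sqrt c\,\|F\|_{Q_\lambda}^\alpha\|F\|_{Q_{\lambda'}}^{1-\alpha}.$$
Since $\lambda\gamma<1$, Lemma 9 with $M/\lambda$ in place of $M$ gives $\|F\|_{Q_\lambda}\le C\|F\|_P$.

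For the last factor, note that $w_k^\top\Sigma w_k\le1$. The Lipschitz bound gives $\|F-F(0)\|_P\le1$, so $|F(0)|\le2$ and $\|F\|_{Q_{\lambda'}}\le2+\sqrt{\lambda'M}$. This proves the inequality.

Small constant functions rule out $\alpha>1$. If $\gamma>1$, let $w$ attain $\gamma$ and take $F_t=(\langle w,\cdot\rangle-t)_+$. As $t\to\infty$,
$$\log\|F_t\|_P^2\sim-\frac{t^2}{2w^\top\Sigma w},\qquad\log\|F_t\|_Q^2\sim-\frac{t^2}{2\gamma\,w^\top\Sigma w},$$
which rules out $\alpha>1/\gamma$. The same proof applies to signed networks, with $\gamma_\pm$ in place of $\gamma$. ∎

### A.4 Some classic lemmas

The following known results were used above.

**Chebyshev's growth bound.** A real polynomial of degree at most $n$ that is bounded by $1$ in absolute value on $[-r,r]$, where $0<r\le1$, has absolute value at most $T_n(1/r)\le(2/r)^n$ at $1$. Here $T_n$ is the Chebyshev polynomial of the first kind.

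**Funk–Hecke formula.** Integration on the sphere against a kernel $\psi(\langle\xi,\xi'\rangle)$ acts by a scalar on the spherical harmonics of each degree. If $\psi$ is a polynomial of degree $n$, these scalars vanish above degree $n$. In particular, the operator maps a function of $\langle v,\xi\rangle$ to a polynomial in $\langle v,\xi\rangle$ of degree at most $n$.

**Proposition 10** (Chu and Raginsky, 2023, Proposition 2). *Let $\mathcal G$ be a class of functions with values in $[-b,b]$, and let $\mathcal L$ be the class of 1-Lipschitz functions on $[-b,b]$ that vanish at $0$. On every sample of size $N$, the empirical Rademacher complexities satisfy*
$$\mathfrak R_N(\mathcal L\circ\mathcal G)\le C\big(b/\sqrt N+\mathfrak R_N(\mathcal G)\big),$$
*where $C$ is an absolute constant.*
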